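\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\X}{\mathcal X}

\title{A short proof of the regret rate\\ for adaptive welfare maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policymaker repeatedly sets a tax to maximize a weighted sum of revenue and unobserved consumer surplus.
Cesa-Bianchi, Colomboni and Kasy showed that minimax regret over $T$ periods is of order $T^{2/3}$, up to a logarithmic factor.

We give a short, self-contained proof.
For the lower bound, we follow the posterior variance of a single coin flip, using Bayes' rule and no information theory.
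Three possible valuations suffice, and two do not.
For the upper bound, we shorten the analysis of Tempered Exp3 and correct one coefficient, which leaves the rate unchanged.
\end{abstract}

\section{Introduction}

Suppose that a policymaker sets a tax, sees whether the next individual still buys, and then adjusts the tax.
The objective is revenue plus a fraction of consumer surplus, and surplus is never observed.
How much welfare must be lost while the best tax is being learned?
\citet{CCK}, henceforth CCK, show that the loss over $T$ periods is of order $T^{2/3}$, up to a logarithmic factor.
Their result consists of a lower bound for all algorithms (their Theorem~1) and an upper bound for a variant of Exp3 (their Theorem~2).
This note proves both from first principles.

\paragraph{A lower bound from Bayes' rule}
Most of the work in CCK's proof goes into the lower bound.
They calibrate a family of four-point distributions and count the algorithm's visits to three regions.
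They compare these counts across distributions by means of an auxiliary simulated process, the chain rule for Kullback--Leibler divergence, and the inequalities of Pinsker and Jensen.
They then argue by contradiction.

We instead let a fair coin choose between two three-point distributions, and track one quantity, the posterior variance of the coin.
In each period, expected regret is at least a constant times $T^{-1/3}$ times this variance.
It is also at least $T^{2/3}$ times the expected fall in this variance.
Summing the two inequalities over time proves the theorem, for every horizon and every randomized algorithm.

\paragraph{A matching upper bound}
For the upper bound we keep CCK's algorithm, their second-moment calculation, and the usual exponential weights argument.
We claim no new method for this half.
Rounding the valuations, and following the weight of a single policy, reduces the proof to a few lines.
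It also shows that a term $\lambda/K$ in their finite-sample bound should read $1/K$.
An example confirms that this change is necessary.

\paragraph{Roadmap}
After a review of related work, Section~\ref{sec:setup} describes the model.
Section~\ref{sec:bounds} states and discusses the two bounds, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:proofs} contains the complete proofs.

\subsection{Background and literature}

\paragraph{Costly information}
Our example has two candidate policies that can only be ranked by trying a third, inferior one.
The insight that consumer surplus creates this situation is due to CCK, and our distributions are a pared-down version of theirs.
The same mechanism drives the $T^{2/3}$ lower bounds for partial monitoring \citep{CLS,Bartok,LS}, whose proofs go through Kullback--Leibler divergence.
Related bounds for bilateral trade have been obtained by reduction to such games \citep{trade,fair}.
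We use none of these results.

\paragraph{Regret and learning}
The plan of showing that ignorance and learning are both costly comes from dynamic pricing \citep{KL,BR}.
\citet{HKZ} study pricing under a two-point prior, and \citet{RVR} compare one-period regret with one-period learning in order to prove upper bounds.
Accounting for information through the squared increments of a belief martingale goes back to \citet{AM}.
Our contribution is to combine these ideas into an elementary proof for the welfare problem.

\section{Setup}
\label{sec:setup}

Fix a welfare weight $\lambda\in(0,1)$.
In period $i=1,\dots,T$ the policymaker picks a tax $x_i\in[0,1]$ for an individual with unknown valuation $v_i\in[0,1]$.
The only feedback is $y_i=G_i(x_i)$, where $G_i(x)=\one(x\le v_i)$.
An algorithm chooses $x_i$ as a function of past feedback and of a random seed that is independent of the valuations.
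Social welfare is
\begin{equation}
\label{eq:welfare}
U_i(x)=x\,G_i(x)+\lambda\int_x^1G_i(z)\,\mathrm dz
=\bigl(\lambda v_i+(1-\lambda)x\bigr)\cdot\one(x\le v_i)\in[0,1].
\end{equation}

\subsection{Regret}

\paragraph{The adversarial case}
For a fixed sequence of valuations, regret is
\[
\Reg(\{v_i\})=\sup_{x\in[0,1]}\sum_{i\le T}U_i(x)-\sum_{i\le T}E[U_i(x_i)].
\]

\paragraph{The stochastic case}
For i.i.d.\ valuations, write $\bG(x)=E[G_i(x)]$ and $\bU(x)=E[U_i(x)]$.
Regret is then
\[
\Reg(\bG)=T\sup_{x\in[0,1]}\bU(x)-\sum_{i\le T}E[\bU(x_i)].
\]
A supremum of expectations is at most the expectation of the supremum, so
\begin{equation}
\label{eq:compare}
\Reg(\bG)\le E\bigl[\Reg(\{v_i\})\bigr].
\end{equation}

\section{Stochastic and adversarial regret bounds}
\label{sec:bounds}

\subsection{Lower bound}

\begin{theo}[Lower bound on regret]
\label{theo:lower}
Let $C=\lambda(1-\lambda)/145$. For every randomized algorithm and every $T\ge1$:
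\begin{enumerate}
\item Some distribution on $\{\frac12,\frac34,1\}$ has $\Reg(\bG)\ge C\,T^{2/3}$.
\item Some sequence in $\{\frac12,\frac34,1\}^T$ has $\Reg(\{v_i\})\ge C\,T^{2/3}$.
\end{enumerate}
\end{theo}

\paragraph{Sketch of proof}
Start with a population whose valuations are $\frac12$ or $1$, in proportions that make the tax $1$ slightly better than the tax $\frac12$.
Form a second population by moving a mass of order $T^{-1/3}$ from $\frac12$ to $\frac34$.
The added surplus reverses the ranking of the two taxes.
Demand changes only on $(\frac12,\frac34]$, where taxes are inferior by a fixed margin in the first population.
A policymaker who remains unsure about the population loses an amount of order $T^{-1/3}$ per period.
One who finds out pays an amount of order $T^{2/3}$ for the information.
Appendix~\ref{sec:lower} makes both statements precise.

\paragraph{Finite sets of policies and valuations}
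The proof uses only $\frac12$ and $1$ as benchmark policies.
Like CCK's, it therefore also applies when taxes are confined to a finite set, such as $\{\frac12,\frac34,1\}$.

Three valuations is the smallest number for which the theorem can hold.
If valuations lie in a known set $\{l,h\}$ with $l<h$, then by \eqref{eq:welfare} one of the taxes $l,h$ is optimal.
Subtracting $\lambda(v_i-l)$ from the welfare of both does not affect regret, and leaves the observable rewards $l$ and $(h-\lambda(h-l))\,G_i(h)$.
This is a two-armed bandit with rewards in $[0,1]$, for which Exp3 has regret $O(\sqrt T)$ \citep{Auer}.

\subsection{Upper bound}

\paragraph{Tempered Exp3}
CCK's algorithm takes an integer $K\ge1$, an exploration share $\gamma\in(0,1]$, and a learning rate $\eta>0$.
In period $i$ it draws $x_i$ from the grid $\X=\{0,\frac1K,\dots,1\}$ with probabilities
\[
p_i(x)=(1-\gamma)\,q_i(x)+\frac{\gamma}{K+1},
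\qquad
q_i(x)=\frac{\exp\bigl(\eta\sum_{j<i}\widehat U_j(x)\bigr)}{\sum_{z\in\X}\exp\bigl(\eta\sum_{j<i}\widehat U_j(z)\bigr)}.
\]
After seeing $y_i$, it estimates the welfare of each $x\in\X$ by
\[
\widehat U_i(x)=w(x,x_i)\,\frac{y_i}{p_i(x_i)},
\qquad
w(x,z)=x\cdot\one(z=x)+\tfrac\lambda K\cdot\one(z>x).
\]

\begin{theo}[Adversarial upper bound on regret]
\label{theo:upper}
If $(K+1)\eta<\gamma$, then for every sequence of valuations Tempered Exp3 satisfies
\begin{equation}
\label{eq:upper}
\Reg(\{v_i\})\le
\Bigl(\gamma+\eta\,(e-2)\tfrac{K+1}{K}\bigl(\tfrac{2K+1}{6}+\tfrac{\lambda^2}{\gamma}\bigr)+\tfrac1K\Bigr)T+\tfrac{\log(K+1)}{\eta}.
\end{equation}
If moreover $\gamma=c_1(\log(T)/T)^{1/3}$, $\eta=c_2\gamma^2$ and $K=\lfloor c_3/\gamma\rfloor$ for constants $c_1,c_2,c_3>0$, then
\[
\Reg(\{v_i\})\le c_4\log(T)^{1/3}\,T^{2/3},
\]
where $c_4$ depends only on $c_1,c_2,c_3$.
\end{theo}

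This tuning meets the conditions on $K,\gamma,\eta$ for all large $T$ whenever $c_2c_3<1$.
The theorem is proved in Appendix~\ref{sec:upper}.
Together with \eqref{eq:compare}, it gives the following.

\begin{cor}[Stochastic upper bound on regret]
For i.i.d.\ valuations, both bounds of Theorem~\ref{theo:upper} hold for $\Reg(\bG)$.
\end{cor}

\paragraph{The discretization term}
CCK state \eqref{eq:upper} with $\lambda/K$ in place of $1/K$.\footnote{We refer to the text of arXiv:2310.09597, and have not checked the journal version. The first item of the proof there places the maximizer of a discretized welfare function on the grid. This can fail, because the revenue part of that function is not discretized.}
No coefficient below $1$ is possible, however.
Let $v_i=\frac1{K+1}$ for all $i$.
The only grid point at which anyone buys is $0$, and $w(x,0)=0$ for all $x$.
All estimates therefore vanish, and the algorithm samples uniformly forever.
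It earns $\lambda/(K+1)^2$ per period, while the tax $\frac1{K+1}$ earns $\frac1{K+1}$.
Regret per period is thus at least $K/(K+1)^2$.
For any $\alpha<1$, this exceeds $\alpha/K$ once $K$ is large.
Given such a $K$, the other terms of \eqref{eq:upper}, divided by $T$, become arbitrarily small if we take $\gamma$ small, $\eta=\gamma^2$, and then $T$ large.

\section{Conclusion}
\label{sec:conclusion}

The $T^{2/3}$ lower bound for welfare maximization follows from three welfare comparisons and one application of Bayes' rule.
The argument explains the exponent in economic terms.
When two populations differ by $\epsilon$, carrying a unit of posterior variance to the horizon costs about $\epsilon T$, and removing it costs about $\epsilon^{-2}$.
The smaller of these costs is largest at $\epsilon=T^{-1/3}$.
We have not addressed the logarithmic gap between the two bounds, which CCK conjecture can be closed by a different algorithm.

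\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Theorem \ref{theo:lower} (Lower bound on regret)}
\label{sec:lower}

\paragraph{Two populations}
Set $\epsilon=\frac{1-\lambda}{9}\,T^{-1/3}$ and $a=\frac{2+\lambda\epsilon}{4-2\lambda}$. Then
\begin{equation}
\label{eq:range}
a\ge\tfrac12,
\qquad
1-a-2\epsilon\ge\tfrac{2(1-\lambda)-\epsilon}{4}-2\epsilon\ge\tfrac{1-\lambda}{4}.
\end{equation}
For $\theta\in\{0,1\}$, let $\mu^\theta$ put masses $(1-a-2\theta\epsilon,\;2\theta\epsilon,\;a)$ on $(\frac12,\frac34,1)$.
Demand $\bG^\theta$ equals $1$ on $[0,\frac12]$, equals $a+2\theta\epsilon$ on $M=(\frac12,\frac34]$, and equals $a$ on $(\frac34,1]$.
By \eqref{eq:welfare}, expected welfare $\bU^\theta$ is increasing on each of these intervals, and
\[
\bU^\theta(\tfrac12)=\tfrac12+\tfrac\lambda2(a+\theta\epsilon)=a+(2\theta-1)\tfrac{\lambda\epsilon}{4},
\qquad
\bU^0(\tfrac34)=a-\tfrac{1-\lambda}{4}\,a,
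\qquad
\bU^\theta(1)=a.
\]
Let $r^\theta(x)=\sup\bU^\theta-\bU^\theta(x)\ge0$.
The values above give $r^0\ge\frac{\lambda\epsilon}4$ on $[0,\frac12]$, $r^0\ge\frac{1-\lambda}{8}\geq\frac{\lambda\epsilon}4$ on $M$, and $r^1\ge\frac{\lambda\epsilon}4$ on $(\frac34,1]$. Hence
\begin{equation}
\label{eq:gaps}
r^0+r^1\ge\tfrac{\lambda\epsilon}{4}\ \text{ on }[0,1],
\qquad
r^0+r^1\ge\tfrac{1-\lambda}{8}\ \text{ on }M.
\end{equation}

\paragraph{Uncertainty is costly}
Draw $\theta$ by a fair coin, independently of the algorithm's seed, and then draw the valuations i.i.d.\ from $\mu^\theta$.
Let $E_i$ denote expectation given the seed and $y_1,\dots,y_{i-1}$, which together determine $x_i$. Define
\[
\pi_i=E_i[\theta],\qquad V_i=\pi_i(1-\pi_i),\qquad \rho_i=E_i[r^\theta(x_i)],\qquad R=\sum_{i\le T}E[\rho_i].
\]
Then $V_i\le V_1=\frac14$, and $R$ is the average of $\Reg(\bG^0)$ and $\Reg(\bG^1)$.
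Both $\pi_i$ and $1-\pi_i$ are at least $V_i$, so
\begin{equation}
\label{eq:uncertainty}
\rho_i=(1-\pi_i)\,r^0(x_i)+\pi_i\,r^1(x_i)\ge V_i\cdot\bigl(r^0(x_i)+r^1(x_i)\bigr).
\end{equation}

\paragraph{Learning is costly}
We claim that
\begin{equation}
\label{eq:learning}
V_i-E_i[V_{i+1}]\le T^{-2/3}\rho_i.
\end{equation}
If $x_i\notin M$, demand at $x_i$ does not depend on $\theta$, so $\pi_{i+1}=\pi_i$ and the left side is zero.
If $x_i\in M$, put $m=E_i[y_i]=a+2\epsilon\pi_i$.
By \eqref{eq:range}, $m(1-m)\ge\frac{1-\lambda}8$.
Bayes' rule gives, for both values of $y_i$,
\[
\pi_{i+1}-\pi_i=\frac{2\epsilon V_i}{m(1-m)}\,(y_i-m).
\]
This increment has conditional mean zero, and therefore
\[
V_i-E_i[V_{i+1}]=E_i\bigl[(\pi_{i+1}-\pi_i)^2\bigr]
=\frac{4\epsilon^2V_i^2}{m(1-m)}
\le\frac{8\epsilon^2}{1-\lambda}\,V_i
\le\frac{64\,\epsilon^2}{(1-\lambda)^2}\,\rho_i .
\]
The last step uses $\rho_i\ge\frac{1-\lambda}{8}V_i$, from \eqref{eq:gaps} and \eqref{eq:uncertainty}.
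The choice of $\epsilon$ now gives \eqref{eq:learning}.

\paragraph{Summing over periods}
Adding up \eqref{eq:learning} shows that $E[V_i]\ge\frac14-T^{-2/3}R$ for every $i\le T$.
By \eqref{eq:gaps} and \eqref{eq:uncertainty},
\[
R\ge\frac{\lambda\epsilon}{4}\sum_{i\le T}E[V_i]
\ge\frac{\lambda\epsilon T}{4}\Bigl(\frac14-T^{-2/3}R\Bigr)
=\frac{\lambda(1-\lambda)}{144}\bigl(T^{2/3}-4R\bigr).
\]
Since $4\lambda(1-\lambda)\le1$, this implies $145\,R\ge\lambda(1-\lambda)\,T^{2/3}$.
One of $\mu^0,\mu^1$ has regret at least $R$, which proves the first claim.
The second follows from \eqref{eq:compare}. \qed

\subsection{Theorem \ref{theo:upper} (Adversarial upper bound on regret)}
\label{sec:upper}

Fix the valuations. In this proof, $E_i$ conditions only on $(x_j,y_j)_{j<i}$.
Item 2 is CCK's calculation, and Item 3 is the Exp3 argument of \citet{Auer}.

\begin{enumerate}
\item \textbf{Rounding}\\
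Let $\tilde x$ and $\tilde v_i$ denote $x$ and $v_i$ rounded down to $\X$, and let $\tilde U_i$ be the welfare function for valuation $\tilde v_i$.
Since $x\le v_i$ implies $\tilde x\le\tilde v_i$, the second expression in \eqref{eq:welfare} gives
\begin{equation}
\label{eq:rounding}
\tilde U_i(x)\le U_i(x)\le\tilde U_i(\tilde x)+\tfrac1K\qquad\text{for all }x\in[0,1].
\end{equation}
For $x\in\X$, the first expression gives $\tilde U_i(x)=\sum_{z\in\X}w(x,z)\,G_i(z)=E_i[\widehat U_i(x)]$.

\item \textbf{Second moments}\\
We have $p_i\ge\frac\gamma{K+1}$ and $0\le w\le 1$, so $0\le\eta\,\widehat U_i\le1$.
Separating the term $z=x$ from the at most $K$ terms with $z>x$,
\[
E_i\Bigl[\sum_{x\in\X}p_i(x)\widehat U_i(x)^2\Bigr]
\le\sum_{x,z\in\X}\frac{p_i(x)}{p_i(z)}\,w(x,z)^2
\le\sum_{x\in\X}x^2+K\cdot\frac{\lambda^2}{K^2}\cdot\frac{K+1}{\gamma}=S,
\]
where $S=\frac{K+1}{K}\bigl(\frac{2K+1}{6}+\frac{\lambda^2}{\gamma}\bigr)$.

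\item \textbf{The weight of one policy}\\
Fix $x\in[0,1]$. Using $e^u\le1+u+(e-2)u^2$ for $u\in[0,1]$, and $\log(1+u)\le u$,
\begin{align*}
\eta\,\widehat U_i(\tilde x)-\log\frac{q_{i+1}(\tilde x)}{q_i(\tilde x)}
&=\log\sum_{z\in\X}q_i(z)\,e^{\eta\widehat U_i(z)}\\
&\le\eta\sum_{z\in\X}q_i(z)\Bigl(\widehat U_i(z)+(e-2)\,\eta\,\widehat U_i(z)^2\Bigr).
\end{align*}
Sum over $i\le T$. The logarithms on the left telescope to at most $\log(K+1)$, because $q_1$ is uniform.
Multiply by $(1-\gamma)/\eta$, use $(1-\gamma)q_i\le p_i$, and take expectations.
By Items 1 and 2,
\[
(1-\gamma)\sum_{i\le T}\tilde U_i(\tilde x)-\frac{\log(K+1)}{\eta}
\le\sum_{i\le T}E[\tilde U_i(x_i)]+(e-2)\,\eta\,S\,T.
\]
Together with $\tilde U_i\le1$ and \eqref{eq:rounding}, this proves \eqref{eq:upper}.

\item \textbf{Tuning}\\
Under the stated tuning, $\gamma>0$ forces $T\ge2$, and $K\ge1$ gives $\frac{c_3}{2\gamma}\le K\le\frac{c_3}{\gamma}$.
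Hence $1/K\le2\gamma/c_3$, $\eta S\le c_2(c_3+2)\gamma$, and $\log(K+1)=O(\log T)$.
The right side of \eqref{eq:upper} is therefore $O(\gamma T+\gamma^{-2}\log T)=O(\log(T)^{1/3}\,T^{2/3})$, with constants that depend only on $c_1,c_2,c_3$. \qed
\end{enumerate}

\end{document}
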